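# One Product Suffices: A Short Proof of the TFG-Flow Sampling Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free guidance steers a generative flow using a predictor that only scores clean data. For discrete variables, the guided rate matrix is an average over exponentially many states. The main theorem of Lin et al. (2025) says that logarithmically many weighted samples estimate all of its entries. Their proof controls a numerator and a denominator separately with Hoeffding's inequality, and then bounds the error of the quotient. We give a one-paragraph proof that applies Markov's inequality to a product of mean one. It also improves the sample size: the factor $m^{-4}(1-t)^{-4}$ becomes $m^{-1}(1-t)^{-2}$, where $m$ is the infimum of the predictor and $t$ is the time. Both exponents are optimal. We also give short proofs of the paper's other theorems, so none of its results is assumed.

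## 1 Introduction

Flow models for molecules generate continuous coordinates and discrete atom types together (Campbell et al., 2024). TFG-Flow (Lin et al., 2025) guides such a model toward a target property without further training. With $n$ atoms and a set $\mathcal A$ of types, an exact guided jump rate is a sum over $|\mathcal A|^n$ assignments. TFG-Flow replaces this sum with a weighted average of $K$ samples.

Theorem 3.4 of Lin et al. shows that $K$ of order $\varepsilon^{-2}\log(n|\mathcal A|/\delta)$ makes every rate $\varepsilon$-accurate with probability $1-\delta$. This is the guarantee against the curse of dimensionality announced in their abstract, and we take it as their main theorem.

The difficulty is that the weighted average has a random denominator, the total weight $W$. Standard analyses of such ratios combine concentration bounds with an inequality for quotients (Douc et al., 2011; Cardoso et al., 2022; Lin et al., 2025).

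We never compare $W$ with its expectation. If the samples have weights $w_k\in[0,1]$ and rescaled errors $d_k\in[-1,1]$, then $W$ is also an upper bound for $\sum_k(w_kd_k)^2$. An inaccurate estimate therefore forces the product $\prod_k(1+\lambda w_kd_k)$ to be exponentially large in $W$, for a suitable $\lambda$. Since the product has mean one, this is unlikely. Such products come from online learning and testing by betting (Cesa-Bianchi et al., 2007; Karampatziakis et al., 2021; Waudby-Smith & Ramdas, 2024).

This paper makes three contributions:

- We prove the main theorem with a smaller sample size, using only independence, Markov's inequality and $\log(1+x)\ge x-x^2$ (Theorem 3.4, proved in App. B.4).
- We give short proofs of the existence, dynamics and rotation invariance of the guided flow. Results 3.1–3.5 are numbered as in Lin et al.
- We show that the dependence on $m$, $t$, $\varepsilon$ and $\delta$ is optimal up to a constant, and that a stopping rule removes the assumption $m>0$ (Sec. 4).

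## 2 Preliminary

**Molecules.** A molecule is a point $G=(X,a)$ of $\mathcal G=\mathbb R^{3\times n}\times\mathcal A^n$. The finite set $\mathcal A$ includes a mask $\mathsf M$, which does not occur in clean data. We write $G^{i\to b}$ for $G$ with its $i$-th type changed to $b$. A flow is a $\mathcal G$-valued process $(G_t)_{t\in[0,1]}$ ending at clean data $G_1$. Its marginals are $p_t$, and its conditional laws are $p_{t|1}$ and $p_{1|t}$. All functions are measurable.

**Velocities and rates.** Given a velocity $v_t$ and jump rates $R_t^{(i)}$, set

$$L_t\varphi(G)=v_t(G)\cdot\nabla_X\varphi(G)+\sum_{i}\sum_{b\ne a^{(i)}}R_t^{(i)}(G,b)\big(\varphi(G^{i\to b})-\varphi(G)\big).$$

They *generate* $(p_t)$ if, for every $s<1$ and every smooth compactly supported $\varphi$,

$$\int\varphi\,dp_s-\int\varphi\,dp_0=\int_0^s\!\!\int L_t\varphi\,dp_t\,dt. \tag{1}$$

Either modality may be absent. With coordinates alone, (1) is the weak form of the Fokker–Planck equation $\partial_tp_t=-\nabla\cdot(v_tp_t)$. With types alone, it is the integrated Kolmogorov equation $\partial_tp_t=p_tR_t$.

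**Multiflow.** In the model of Campbell et al. (2024), given $G_1$, the coordinates $X_t$ have the law of $tX_1+(1-t)\xi$ with $\xi$ standard Gaussian. Independently, each type is revealed with probability $t$ and is otherwise masked. The conditional velocity and rates are

$$v_{t|1}=\frac{X_1-X_t}{1-t},\qquad R_{t|1}(a_t^{(i)},b\mid a_1^{(i)})=\frac{\mathbf 1\{a_t^{(i)}=\mathsf M,\ a_1^{(i)}=b\}}{1-t}. \tag{2}$$

Our sampling bound uses (2) only through $0\le(1-t)R_{t|1}\le1$.

## 3 Methodology

**Problem setup.** Let $\mathcal C$ be a finite set of targets. A predictor assigns to each molecule $G$ a probability vector $(f_c(G))_{c\in\mathcal C}$, so $0\le f_c\le1$. We first attach a random target $C$ to the flow, then identify the dynamics given $C=c$, and finally estimate its rates. All proofs are in App. B.

### 3.1 The guided flow as a reweighting

**Theorem 3.1 (Existence).** *Let $(G_t)$ be a flow on any probability space $(\Omega,\mathcal F,\mathbb P_G)$, and let $C$ be the second coordinate of $\Omega\times\mathcal C$. The formula*

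$$\mathbb P(E\times\{c\})=\int_E f_c(G_1)\,d\mathbb P_G\qquad(E\in\mathcal F,\ c\in\mathcal C) \tag{3}$$

*defines a probability measure with the following properties.*

- **Marginals:** *the process $(G_t)$ keeps its law.*
- **Alignment:** *$\mathbb P(C=c\mid G_1)=f_c(G_1)$.*
- **Independence:** *the trajectory and $C$ are independent given $G_1$.*

Fix $c$ with $\mathbb P(C=c)>0$, and write $\mathbb E_c$ for expectation given $C=c$.

**Theorem 3.2 (Guided dynamics).** *Let $v_{t|1}$ and $R_{t|1}$ be any conditional velocity and rates that generate $p_{t|1}(\cdot\mid G_1)$. Suppose they are locally integrable:*

$$\int_0^s\mathbb E_c\Big[\mathbf 1\{\|X_t\|\le r\}\Big(\|v_{t|1}\|+\sum_{i,b}|R_{t|1}|\Big)\Big]dt<\infty\qquad(s<1,\ r<\infty). \tag{4}$$

*Then the guided flow $p_t(\cdot\mid c)$ is generated by*

$$v_t(G_t\mid c)=\mathbb E_c[v_{t|1}\mid G_t],\qquad R_t(a_t^{(i)},b\mid c)=\mathbb E_c\big[R_{t|1}(a_t^{(i)},b\mid a_1^{(i)})\,\big|\,G_t\big].$$

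*For Multiflow, (4) holds for every data distribution.*

Lin et al. exchange derivatives and integrals at this point without stating a hypothesis. Condition (4) is the regularity under which we justify that step. As in their notation, the guided rate depends on all of $G_t$.

### 3.2 Discrete guidance: a product of mean one

Fix $t<1$ and a state $G_t$. Put $Z=\int f_c(G_1)\,p_{1|t}(dG_1\mid G_t)$.

**Proposition 3.3 (Bayes' rule).** *The guided posterior has the version $p_{1|t}(dG_1\mid G_t,c)=f_c(G_1)\,p_{1|t}(dG_1\mid G_t)/Z$ wherever $Z>0$. Hence*

$$\int f_c(G_1)\Big(R_{t|1}(a_t^{(i)},b\mid a_1^{(i)})-R_t(a_t^{(i)},b\mid c)\Big)\,p_{1|t}(dG_1\mid G_t)=0. \tag{5}$$

We use this version throughout. TFG-Flow draws independent samples $G_{1|t,1},\dots,G_{1|t,K}$ from $p_{1|t}(\cdot\mid G_t)$. It sets $w_k=f_c(G_{1|t,k})$ and $W=\sum_kw_k$, and, with the rates (2), returns

$$\hat R_t(a_t^{(i)},b\mid c)=\frac1W\sum_{k=1}^Kw_k\,R_{t|1}(a_t^{(i)},b\mid a_{1|t,k}^{(i)}). \tag{6}$$

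**Theorem 3.4 (Main theorem).** *Suppose $m=\inf_Gf_c(G)>0$. For all $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, if*

$$K\ \ge\ \frac{4}{m(1-t)^2\varepsilon^2}\,\log\frac{2n|\mathcal A|}{\delta}, \tag{7}$$

*then*

$$\mathbb P\Big(\max_{i\le n,\ b\in\mathcal A}\big|\hat R_t(a_t^{(i)},b\mid c)-R_t(a_t^{(i)},b\mid c)\big|<\varepsilon\Big)\ge1-\delta.$$

This contains the original theorem. Lin et al. assume $\varepsilon<m/2$ and write $K=\Theta(\varepsilon^{-2}\log(n|\mathcal A|/\delta))$. Their proof specifies this as

$$K=\frac{8}{m^4(1-t)^4\varepsilon^2}\log\frac{4n|\mathcal A|}{\delta},$$

which is at least twice the threshold in (7).

### 3.3 Continuous guidance: invariance by coupling

The sampler in App. A uses a network $g=(g_X,g_a)$ that outputs coordinates and a distribution over types. Equivariance of $g$ means that $g_X(SX,a)=Sg_X(X,a)$ and $g_a(SX,a)=g_a(X,a)$ for all $S\in\mathrm{SO}(3)$.

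**Theorem 3.5 (Rotation invariance).** *Suppose $g$ is equivariant, $f_c(SX,a)=f_c(X,a)$ for all $S\in\mathrm{SO}(3)$, and $X_0$ has a rotation-invariant law. Then at every step of the sampler, $(SX_t,a_t)$ has the same law as $(X_t,a_t)$.*

## 4 Comparison and Sharpness

**Baselines.** Table 1 compares our proof with the original and with the general importance-sampling bound of Cardoso et al. (2022, App. A.8). It also includes the shortest alternative we know. That folklore argument subtracts the true rate inside (6), replaces $W$ by $Km$, and quotes Hoeffding's inequality.

*Table 1: Routes to Theorem 3.4. The last column is the factor multiplying $\varepsilon^{-2}\log(n|\mathcal A|/\delta)$, up to absolute constants. Every route ends with a union bound.*

| Route | Ingredients | Factor |
|---|---|---|
| Lin et al. | Two Hoeffding bounds and a quotient estimate | $m^{-4}(1-t)^{-4}$ |
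| Cardoso et al. | Two sub-Gaussian norm bounds and a quotient lemma | $m^{-2}(1-t)^{-2}$ |
| Folklore | Centering and one Hoeffding bound | $m^{-2}(1-t)^{-2}$ |
| **This paper** | Centering, Markov and $\log(1+x)\ge x-x^2$ | $m^{-1}(1-t)^{-2}$ |

**Analysis.** The folklore route is also brief, but its concentration step lies inside the citation. Written out, it needs independence and Markov's inequality, as ours does. It also needs Hoeffding's lemma, whose usual proof combines convexity, a second-derivative bound and Taylor's theorem (Hoeffding, 1963). Our proof has no moment generating function to estimate, because the expectation of the product is exactly one.

Despite its brevity, the proof loses only a constant factor in these parameters. In particular, the $\Theta$ in the original statement must depend on $m$ and $t$.

**Proposition 4.1 (Lower bound).** *Let $m\in(0,1]$, $0<(1-t)\varepsilon\le1/8$ and $\delta\in(0,1/4)$. For one atom with three unmasked types, there are a predictor with infimum $m$, a state $G_t$ and two data distributions with the following property. If a function of $K$ posterior samples estimates the guided rates with error below $\varepsilon$, with probability at least $1-\delta$ under each distribution, then*

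$$K\ge\frac{1}{64\,m(1-t)^2\varepsilon^2}\log\frac1{4\delta}.$$

The proof of Theorem 3.4 uses $m$ only to ensure that $W$ is large. Since $W$ is observed, one can instead sample until it is.

**Corollary 4.2 (Stopping rule).** *In Theorem 3.4, replace the assumption $m>0$ by $Z>0$. Draw samples until their total weight first reaches $B=4(1-t)^{-2}\varepsilon^{-2}\log(2n|\mathcal A|/\delta)$. Then (6) has the same accuracy guarantee, and the expected number of samples is at most $(B+1)/Z$.*

## 5 Discussions and Limitations

App. C discusses earlier work. Our tools are known, and the contribution is the short route to this theorem with its optimal dependence on $m$ and $t$.

Like the original, Theorem 3.4 concerns exact posterior samples at a single time. The implemented sampler uses a learned type distribution and predicted mean coordinates, and we do not bound the error of those substitutions. Proposition 4.1 does not address the factor $\log(n|\mathcal A|)$. It does show that a very small $m$ can make the required sample size very large.

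## References

- S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, A. M. Stuart. Importance sampling: intrinsic dimension and computational cost. *Statistical Science* 32(3), 2017.
- A. Block, A. Shetty. Partition function estimation under bounded $f$-divergence. arXiv:2602.23535, 2026.
- A. Campbell, J. Yim, R. Barzilay, T. Rainforth, T. Jaakkola. Generative flows on discrete state-spaces: enabling multimodal flows with applications to protein co-design. *ICML*, 2024.
- G. Cardoso, S. Samsonov, A. Thin, E. Moulines, J. Olsson. BR-SNIS: bias reduced self-normalized importance sampling. arXiv:2207.06364, 2022.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning* 66, 2007.
- S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28(2), 2018.
- P. Dagum, R. Karp, M. Luby, S. Ross. An optimal algorithm for Monte Carlo estimation. *SIAM J. Comput.* 29(5), 2000.
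- R. Douc, A. Garivier, E. Moulines, J. Olsson. Sequential Monte Carlo smoothing for general state space hidden Markov models. *Ann. Appl. Probab.* 21(6), 2011.
- P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. arXiv:1402.2044, 2014.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.
- P. Holderrieth et al. Generator Matching: generative modeling with arbitrary Markov processes. arXiv:2410.20587, 2024.
- N. Karampatziakis, P. Mineiro, A. Ramdas. Off-policy confidence sequences. arXiv:2102.09540, 2021.
- H. Lin, S. Li, H. Ye, Y. Yang, S. Ermon, Y. Liang, J. Ma. TFG-Flow: training-free guidance in multimodal generative flow. *ICLR*, 2025. arXiv:2501.14216.
- Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. *ICLR*, 2023.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
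- Z. Wan, Y. Ouyang, L. Xie, F. Fang, H. Zha, G. Cheng. Discrete Guidance Matching: exact guidance for discrete flow matching. arXiv:2509.21912, 2025.
- I. Waudby-Smith, A. Ramdas. Estimating means of bounded random variables by betting. *JRSS B* 86(1), 2024.
- M. Xu, L. Yu, Y. Song, C. Shi, S. Ermon, J. Tang. GeoDiff: a geometric diffusion model for molecular conformation generation. *ICLR*, 2022.

# Appendix

## A Pseudo Code for the Sampler

This is Algorithm 1 of Lin et al., which is needed only for Theorem 3.5. Let $\Pi X=X(I-\frac1n\mathbf 1\mathbf 1^\top)$ be the centering map. Start from $\Pi X_0$ with all types masked. For $t=0,\Delta t,\dots,1-\Delta t$, do the following.

1. Draw $a_{1|t,1},\dots,a_{1|t,K}$ independently from $g_a(X_t,a_t)$, and set $w_k=f_c(g_X(X_t,a_t),a_{1|t,k})$.
2. Form (6). Obtain $a_{t+\Delta t}$ by moving each atom $i$ to type $b\ne a_t^{(i)}$ with probability $\hat R_t(a_t^{(i)},b\mid c)\,\Delta t$.
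3. Choose $a^*$ among the $K$ draws with probabilities $w_k/W$. Let $h(X)=\log f_c(g_X(X,a_t),a^*)$.
4. Starting from $X=X_t$, apply $X\leftarrow\Pi(X+\rho_t\nabla h(X))$ a fixed number of times, where $\rho_t$ is a given step size.
5. Set $X_{t+\Delta t}=\Pi\big(X+\Delta t\,(g_X(X,a_t)-X)/(1-t)\big)$.

## B Mathematical Derivations

### B.1 Proof of Theorem 3.1

Summing (3) over $c$ gives $\mathbb P(E\times\mathcal C)=\mathbb P_G(E)$. So $\mathbb P$ is a probability measure and the process keeps its law.

Formula (3) also says that $\mathbb P(C=c\mid\mathcal F)=f_c(G_1)$. By the tower property, for every $E\in\mathcal F$,

$$\mathbb P(E,\ C=c\mid G_1)=\mathbb E[\mathbf 1_Ef_c(G_1)\mid G_1]=\mathbb P(E\mid G_1)\,f_c(G_1).$$

Taking $E=\Omega$ gives alignment, and general $E$ then gives independence. ∎

### B.2 Proof of Theorem 3.2

Let $L_t^{G_1}$ be the operator built from $v_{t|1}$ and $R_{t|1}$. By Theorem 3.1, conditioning on $C=c$ does not change $p_{t|1}$. Average the conditional version of (1) over the law of $G_1$ given $C=c$. Fubini's theorem applies by (4), and gives

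$$\mathbb E_c\varphi(G_s)-\mathbb E_c\varphi(G_0)=\int_0^s\mathbb E_c\big[L_t^{G_1}\varphi(G_t)\big]\,dt.$$

Now condition on $G_t$ inside the expectation. The operator is linear in its velocity and rates, so this replaces them by their conditional means. The result is (1) for the guided flow.

For Multiflow, the rates are at most $1/(1-s)$ on $[0,s]$. The velocity term of (4) equals

$$\mathbb E_c\int_0^s\mathbf 1\{\|tX_1+(1-t)\xi\|\le r\}\,\|X_1-\xi\|\,dt.$$

The inner integral is the length of a straight segment inside a ball of radius $r$, so it is at most $2r$. ∎

### B.3 Proof of Proposition 3.3

By (3), the law of $(G_t,G_1)$ given $C=c$ is proportional to

$$p_t(dG_t)\,f_c(G_1)\,p_{1|t}(dG_1\mid G_t).$$

States with $Z=0$ carry no mass. At every other state, normalizing in $G_1$ gives the stated posterior. The guided rate is the mean of $R_{t|1}$ under this posterior, which is (5). ∎

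### B.4 Proof of Theorem 3.4

We use the inequality

$$\log(1+x)\ge x-x^2\qquad(x\ge-\tfrac12). \tag{8}$$

It holds because the difference of the two sides vanishes at $0$, and its derivative $x(1+2x)/(1+x)$ has the sign of $x$.

**Theorem 3.4 (restated as a tail bound).** *For every $K\ge1$ and $\varepsilon\in(0,1]$, the probability that some entry of (6) has error at least $\varepsilon$ is at most $2n|\mathcal A|\,e^{-Km(1-t)^2\varepsilon^2/4}$.*

*Proof.* Fix $(i,b)$, write $R$ and $\hat R$ for the true and estimated rates, and set

$$d_k=(1-t)\big(R_{t|1}(a_t^{(i)},b\mid a_{1|t,k}^{(i)})-R\big)\in[-1,1].$$

By (5), $\mathbb E[w_kd_k]=0$. Hence, by independence, each of the two products

$$M_\lambda=\prod_{k=1}^K(1+\lambda w_kd_k),\qquad\lambda=\pm\tfrac12(1-t)\varepsilon,$$

has mean one. Both are positive, since $|\lambda w_kd_k|\le\frac12$. By (6), $\sum_kw_kd_k=(1-t)(\hat R-R)W$. If $|\hat R-R|\ge\varepsilon$, take $\lambda$ with the sign of $\hat R-R$. Then (8) and $(w_kd_k)^2\le w_k$ give

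$$\log M_\lambda\ \ge\ \lambda\sum_kw_kd_k-\lambda^2\sum_k(w_kd_k)^2\ \ge\ 2\lambda^2W-\lambda^2W\ =\ \lambda^2W. \tag{9}$$

Since $W\ge Km$, an error of at least $\varepsilon$ in any entry forces one of the $2n|\mathcal A|$ products to reach $e^{\lambda^2Km}$. By Markov's inequality, each does so with probability at most $e^{-\lambda^2Km}$. ∎

Under (7), this bound is at most $\delta$.

**Remark.** One may instead define each diagonal entry of the rate matrix as minus the sum of the other entries in its row. For (2), this is $-\mathbf 1\{a_t^{(i)}=\mathsf M\}/(1-t)$. It does not depend on $G_1$, so (6) computes it exactly. The theorem therefore holds under either convention.

### B.5 Proof of Theorem 3.5

Run the sampler from $X_0$ and from $SX_0$ with the same random seed, independent of $X_0$. Since $\Pi$ commutes with $S$, the starting states have the form $(X,a)$ and $(SX,a)$.

Suppose the two states have this form at time $t$. All probabilities in steps 1–3 agree, so both runs make the same discrete choices and use the same function $h$. This function is invariant, and differentiating $h(SX)=h(X)$ gives $\nabla h(SX)=S\nabla h(X)$. Steps 4 and 5 therefore commute with $S$, and the form persists at time $t+\Delta t$.

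By induction, the second run is the rotation of the first. The two runs have the same law because $SX_0$ and $X_0$ do. ∎

### B.6 Proof of Proposition 4.1

Place the clean atom at the origin. Let $f_c=m$ on type 3 and $f_c=1$ otherwise. Put $\gamma=4(1-t)\varepsilon\le\frac12$, and give types $1,2,3$ the probabilities

$$\mu_\pm=\Big(\frac{m(1\pm\gamma)}2,\ \frac{m(1\mp\gamma)}2,\ 1-m\Big).$$

At a masked state the posterior is $\mu_\pm$, and $Z=m(2-m)$. The guided rates into type 1 are $(1\pm\gamma)/\big(2(2-m)(1-t)\big)$, which differ by at least $2\varepsilon$.

Let $P_\pm=\mu_\pm^{\otimes K}$, and let $E$ be the event that the estimate exceeds the midpoint of these two rates. Then $P_-(E)\le\delta$ and $P_+(E^c)\le\delta$. Cauchy–Schwarz on $E$ and on $E^c$ gives

$$2\sqrt\delta\ \ge\ \sum_\omega\sqrt{P_+(\omega)P_-(\omega)}\ =\ \big(1-m+m\sqrt{1-\gamma^2}\big)^K\ \ge\ (1-m\gamma^2)^K\ \ge\ e^{-2Km\gamma^2},$$

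where the last step follows from (8). Taking logarithms proves the claim. ∎

### B.7 Proof of Corollary 4.2

Let $\tau$ be the number of samples drawn. Write $W_N$ and $M_{\lambda,N}$ for the total weight and the product after $N$ samples. The event $\{\tau\ge k\}$ depends only on the first $k-1$ samples. Summing expected increments therefore gives

$$Z\,\mathbb E[\tau\wedge N]=\mathbb E\,W_{\tau\wedge N}\le B+1,\qquad\mathbb E\,M_{\lambda,\tau\wedge N}=1.$$

Letting $N\to\infty$ gives $\mathbb E\tau\le(B+1)/Z$, and Fatou's lemma gives $\mathbb EM_{\lambda,\tau}\le1$.

The implication leading to (9) holds on each sample path, and $W_\tau\ge B$. Markov's inequality and the union bound thus give failure probability at most $2n|\mathcal A|e^{-\lambda^2B}=\delta$. ∎

## C Discussion of Related Work

**Guided flows.** The estimator, the sampler and the original forms of Results 3.1–3.5 are due to Lin et al. (2025). Formula (3) is the standard way to attach a random label through a probability kernel. It gives the same law as their construction without disintegrating $\mathbb P_G$.

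App. B.2 is the usual marginalization argument of flow matching (Lipman et al., 2023; Campbell et al., 2024), in the generator form of Holderrieth et al. (2024). Wan et al. (2025) also use posterior reweighting for exact discrete guidance. The principle behind Theorem 3.5, that equivariant transitions preserve an invariant law, appears for example in Xu et al. (2022). We claim no new idea in these supporting proofs.

**Self-normalized importance sampling.** Estimator (6) is classical. Douc et al. (2011) adapt Hoeffding's inequality to ratios, and Cardoso et al. (2022) prove a sub-Gaussian bound for bounded weights. The logarithmic order of $K$ thus already follows from work that predates TFG-Flow. Agapiou et al. (2017), Chatterjee & Diaconis (2018), and Block & Shetty (2026) study sample size under weaker assumptions on the weights. Proposition 4.1 applies Le Cam's two-point method (see Tsybakov, 2009).

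**Products and betting.** Inequality (8), and its use on the logarithm of a product, come from the analysis of the Prod algorithm by Cesa-Bianchi et al. (2007). Gaillard et al. (2014) apply such second-order bounds to confidence-weighted errors, which play the role of our $w_kd_k$. Waudby-Smith & Ramdas (2024) use products of mean one to build confidence sets for bounded means.

The closest work in technique is Karampatziakis et al. (2021). They combine such products with a quadratic lower bound on the logarithm, for importance weights whose mean is known to be one. Here the mean $Z$ is unknown. We center the observation before weighting it, so that both terms in (9) are controlled by the same quantity $W$. The stopping rule in Corollary 4.2 follows the idea of Dagum et al. (2000) of sampling until a running sum crosses a threshold.
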